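# A short proof of the leave-one-out limit theorem at the variance-gamma logarithmic pole

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the symmetric univariate variance-gamma law of shape $1/2$ and known scale, Schubr proved that the maximum leave-one-out likelihood estimator of location converges at rate $(\log n)/n$, with all absolute moments, to the argmax of a drifted Brownian motion. We give a short proof that works with the leave-one-out criterion itself and truncates no density. Its main step is an elementary inequality: once the nearest observation is deleted, the fourth moment of an increment of the criterion is controlled by first and second moments for one observation. Kolmogorov's criterion then applies at every scale. The proof also gives an exponential tail bound for the normalized error, uniformly in the sample size. In the same model, the same estimates recover Schubr's theorem on likelihood averages and the sharp minimax squared risk.

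## Contents

1. Introduction
2. The leave-one-out maximizer at the logarithmic pole
3. Likelihood averages and the minimax risk

# 1 Introduction

The symmetric variance-gamma density of shape $1/2$ is infinite at its centre, so the likelihood for location is infinite at each observation. Podgórski and Wallin [1] proposed deleting the factor of the nearest observation before maximizing. For poles of power type they showed that the resulting estimator is consistent and super-efficient. Nitithumbundit and Chan [2, 3] raised the question of its exact rate and limit law and examined both numerically. Schubr [4, Theorem 2.1] answered it for the logarithmic pole, in one dimension and with known scale.

That proof, the only one known to us, compares the criterion with two capped likelihoods. A coarse cap and a polynomial mesh localize the estimator. A fine cap permits Bernstein chaining down to a polylogarithmic scale, and a random Lipschitz bound covers the smaller scales. Each cap needs a change of sampling law and a bound on the gaps between observations. The resulting exceptional events must be paid for again in the moments.

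Section 2 proves the full theorem without these steps. The fourth moment of an ordinary log-likelihood increment $\sum_i Y_i$ contains the diagonal term $n\mathbb EY_1^4$, which near a pole is too large for Kolmogorov's criterion. We show that deleting the nearest observation removes this term. The criterion can then be treated like a bounded likelihood, by the classical scheme of Ibragimov and Khas'minskii [5, Chapter I].

Section 3 derives the other one-dimensional result of [4], its Theorem 5.1, from the same estimates. No result of [4] is used in either proof. The multivariate theorems of that paper concern different estimators and are not treated here.

# 2 The leave-one-out maximizer at the logarithmic pole

Two finite-sample inequalities reduce the problem to integrals for a single observation. One bounds the increments of the criterion, and the other bounds its exponential half moment. A rescaling at the pole estimates the integrals. Kolmogorov's inequality then gives both tightness of the process and an exponential tail for its maximizer.

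## 2.1 Estimator and results

Fix $\sigma>0$ and let $X_1,\dots,X_n$, $n\ge2$, be independent with density $f(x-\theta_0)$, where

$$f(x)=\frac1{\pi\sigma}K_0(|x|/\sigma).$$

With $j(t)$ the index of an observation nearest to $t$, the leave-one-out criterion is

$$Q_n(t)=\sum_{i\ne j(t)}\log f(X_i-t).$$

This is the sum of the $n-1$ smallest terms of the log likelihood. Almost surely no two observations coincide, and then $Q_n$ is finite and continuous and tends to $-\infty$ as $|t|\to\infty$. Let $\widehat\theta_n$ be any measurable global maximizer. Put

$$d_n=\frac{\log n}{n},\qquad \Lambda_n(u)=Q_n(\theta_0+ud_n)-Q_n(\theta_0),\qquad \Lambda(u)=\sqrt I\,\mathcal B(u)-\frac I2|u|,$$

where $I=\pi/\sigma$ and $\mathcal B$ is a standard two-sided Brownian motion.

**Theorem 2.1.** *The process $\Lambda_n$ converges in law to $\Lambda$ in $C(J)$ for each compact interval $J$, and*

$$\widehat u_n:=\frac{\widehat\theta_n-\theta_0}{d_n}\ \Longrightarrow\ U:=\operatorname*{argmax}_{u\in\mathbb R}\Lambda(u).$$

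*Moreover $\mathbb E|\widehat u_n|^a\to\mathbb E|U|^a$ for all $a>0$, with $\mathbb E|U|=3/I$ and $\mathbb EU^2=26/I^2$. There are absolute constants $c,C>0$ such that*

$$\Pr(|\widehat u_n|>\sigma R)\le Ce^{-cR}\qquad(n\ge2,\ R>0).$$

Apart from the last display, this is Theorem 2.1 of Schubr [4]. The rescaling at the pole in Section 2.3 and the use of the Hellinger affinity follow that paper. Combining an increment bound, a half-moment bound and finite-dimensional convergence is the method of Ibragimov and Khas'minskii [5]. It is also well known that deleting extreme terms improves the behaviour of a sum; see Mori [6] and Berkes, Györfi and Kevei [7]. What we add is the pair of inequalities (1) and (2) below, for a deletion that moves with the parameter. The law of $U$ and the constant 26 are due to Terent'yev, as reported by Dachian [8].

By translation and Brownian scaling we may take $\theta_0=0$ and $\sigma=1$. From now on $c$ and $C$ denote positive absolute constants that may change from line to line. We write $f_t=f(\cdot-t)$ and $\phi=\log f$, and for a function $\psi$ we abbreviate $\mathbb E\psi(X_1)$ to $\mathbb E\psi$.

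## 2.2 Two inequalities for the criterion

The formula $K_0(x)=\int_0^\infty e^{-x\cosh z}\,dz$ shows that $\phi$ is decreasing and convex on $(0,\infty)$. This subsection uses only these two properties and symmetry. They imply that, for $h>0$,

$$g_h(x)=\phi(|x|)-\phi(|x|+h)$$

is nonnegative and nonincreasing in $|x|$. For $s\ne t$ and $h=|t-s|$, define

$$Y_{s,t}(x)=\phi(x-t)-\phi(x-s),\qquad G_{s,t}(x)=g_h\big(|x-s|\wedge|x-t|\big).$$

The distances from $x$ to $s$ and to $t$ differ by at most $h$, so $|Y_{s,t}|\le G_{s,t}$. Set

$$\delta(s,t)=n\mathbb EG_{s,t}^2+(n\mathbb EY_{s,t})^2,\qquad \rho(t)=\int\sqrt{ff_t}.$$

We shall prove that

$$\mathbb E|Q_n(t)-Q_n(s)|^4\le121\,\delta(s,t)^2, \tag{1}$$

$$\mathbb E\exp\{(Q_n(t)-Q_n(0))/2\}\le4\rho(t)^{n/4}. \tag{2}$$

*Proof of (1).* Write $Y_i=Y_{s,t}(X_i)$, $G_i=G_{s,t}(X_i)$, $\delta=\delta(s,t)$ and $\Delta=Q_n(t)-Q_n(s)$. Let $X_k$ be the observation nearest to the set $\{s,t\}$, so that $G_k=\max_iG_i$, and put

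$$T=\sum_{i\ne k}Y_i,\qquad V=\sum_{i\ne k}G_i^2.$$

We first check that $(\Delta-T)^2\le V$. This claim is symmetric in $s$ and $t$, so suppose that $|X_k-t|\le|X_k-s|$. Then $j(t)=k$, and with $j=j(s)$,

$$\Delta-T=\phi(X_j-s)-\phi(X_k-s).$$

This vanishes if $j=k$. Otherwise

$$|X_j-s|\le|X_k-s|\le|X_k-t|+h\le|X_j-s|+h,$$

which gives $0\le\Delta-T\le g_h(X_j-s)\le G_j\le\sqrt V$.

Now let $W=\sum_{i\ne l}Y_iY_l$, summed over all ordered pairs of distinct indices. Expanding $(T+Y_k)^2$ gives $T^2=W-2Y_kT+\sum_{i\ne k}Y_i^2$. Therefore

$$\Delta^2\le2T^2+2V\le2|W|+4|Y_kT|+4V.$$

The square of each term on the right is bounded by a sum in which no observation occurs to a power above two. Put $a=n\mathbb EY_1^2$ and $b=(n\mathbb EY_1)^2$, so that $a+b\le\delta$. Sorting the terms of $W^2$ by the number of shared indices gives

$$\mathbb EW^2\le2a^2+4ab+b^2\le2\delta^2.$$

By independence,

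$$\mathbb E(Y_kT)^2\le\sum_i\mathbb E\Big[Y_i^2\Big(\sum_{l:\,l\ne i}Y_l\Big)^2\Big]\le a(a+b)\le\delta^2.$$

Since $G_k$ is the largest of the $G_i$, we have $V\le\sum_{l:\,l\ne i}G_l^2$ for every $i$. Hence

$$\mathbb EV^2\le\mathbb E\sum_{i\ne l}G_i^2G_l^2\le\delta^2.$$

The $L^2$ norm of $\Delta^2$ is thus at most $(2\sqrt2+8)\delta\le11\delta$. ∎

*Proof of (2).* As $Q_n(t)$ omits the largest term, $Q_n(t)\le\sum_{i\ne j(0)}\phi(X_i-t)$. Integrating over the position $x$ of the observation nearest to zero, we bound the left side of (2) by

$$n\int f(x)\Big(\int_{|y|>|x|}\sqrt{f(y)f_t(y)}\,dy\Big)^{n-1}dx.$$

Let $q(x)=\Pr(|X_1|>|x|)$. The inner integral is at most $\rho(t)$, and by Cauchy–Schwarz it is at most $q(x)^{1/2}$. So it is at most $\rho(t)^{1/2}q(x)^{1/4}$. Since $q(X_1)$ is uniform on $(0,1)$, the whole expression is at most

$$\frac{4n}{n+3}\,\rho(t)^{(n-1)/2}\le4\rho(t)^{n/4}.\qquad∎$$

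## 2.3 Density estimates

We use the following standard properties of $K_0$ [9]. It is $O(e^{-x})$ at infinity, $K_0(x)\sim\log(1/x)$ at zero, and $-xK_0'(x)$ decreases from one to zero on $(0,\infty)$. The last property shows that, for $0<a<b$,

$$K_0(a)-K_0(b)\le\log(b/a),\qquad \lim_{h\downarrow0}\,[K_0(ha)-K_0(hb)]=\log(b/a). \tag{3}$$

Let $\ell(x)=1+|\log x|$. Then $K_0\asymp\ell$ on $(0,2]$. Also $\ell(xy)\le\ell(x)\ell(y)$ and $\ell(1/x)=\ell(x)$.

For $p\in\{2,3\}$, $0<h\le1$ and $y>0$ we claim that

$$\ell(h)^{p-1}g_h(hy)^pf(hy)\le C\,\ell(y)^{p+1}\log^p(1+1/y). \tag{4}$$

If $hy\le1$, then $f(hy)\le C\ell(h)\ell(y)$, and (3) together with $\ell(1+y)\le2\ell(y)$ gives

$$g_h(hy)\le\frac{K_0(hy)-K_0(hy+h)}{K_0(hy+h)}\le C\,\frac{\log(1+1/y)}{\ell(h(1+y))}\le C\,\frac{\ell(y)}{\ell(h)}\log(1+1/y).$$

If $hy>1$, then $g_h(hy)\le g_h(1)\le Ch$, $f(hy)\le C(hy)^{-p}$ and $\ell(h)\le\ell(y)$. The left side of (4) is then at most $C\ell(y)^{p-1}y^{-p}$, with $y>1$. This proves (4) in both cases.

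The right side of (4) is integrable, so the substitution $x=hy$ yields

$$\sup_{t\in\mathbb R}\int g_h^p\,f_t=\int g_h^p\,f\le Ch\,\ell(h)^{1-p}\qquad(p=2,3,\ 0<h\le1). \tag{5}$$

The equality is the simplest case of the Hardy–Littlewood rearrangement inequality: the upper level sets of $g_h^p$ and $f$ are centred intervals, and two intervals overlap most when they are concentric.

For fixed $y\notin\{0,1\}$ and $h\downarrow0$, the limit in (3) and the asymptotic of $K_0$ give

$$\ell(h)\,Y_{0,h}(hy)\to\log\Big|\frac y{y-1}\Big|,\qquad \frac{f(hy)}{\ell(h)}\to\frac1\pi.$$

With $r=|y|\wedge|y-1|$ we have $Y_{0,h}(hy)^2f(hy)\le g_h(hr)^2f(hr)$. Thus (4) justifies dominated convergence, and

$$\frac{\ell(h)}h\,\mathbb EY_{0,h}^2\ \longrightarrow\ \frac1\pi\int_{\mathbb R}\log^2\Big|\frac y{y-1}\Big|\,dy=\pi. \tag{6}$$

To evaluate the integral, put $z=y/(y-1)$ and fold by $z\mapsto1/z$. It becomes

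$$2\int_0^1\big[(1-z)^{-2}+(1+z)^{-2}\big]\log^2z\,dz=8\sum_{m\text{ odd}}m^{-2}=\pi^2.$$

It remains to bound the affinity. Since $2(1-\rho(h))=\mathbb E(e^{Y_{0,h}/2}-1)^2$, the same pointwise limits and Fatou's lemma give $1-\rho(h)\ge ch/\ell(h)$ for small $h$. For large $t$, splitting at $t/2$ and applying Cauchy–Schwarz gives $\rho(t)\le2\Pr(X_1>t/2)^{1/2}\le Ce^{-t/4}$. In between, $\rho$ is continuous and smaller than one. Hence

$$-\log\rho(t)\ge\frac{ct}{\ell(t\wedge1)}\qquad(t>0).$$

Now $d_n<1$ and $\ell(d_n)\sim\log n=nd_n$. For $t=|u|d_n$ with $|u|\ge1$ we have $\ell(t\wedge1)\le\ell(d_n)$. As $\rho$ is even and at most one, we conclude that

$$\rho(ud_n)^n\le Ce^{-c|u|}\qquad(u\in\mathbb R,\ n\ge2). \tag{7}$$

## 2.4 Increment bounds and finite-dimensional limits

Write $\eta_u=Y_{0,ud_n}$, so that $\eta_u-\eta_v=Y_{vd_n,ud_n}$, and introduce the norms

$$N_p(\psi)=\sup_{t\in\mathbb R}\Big(n\int|\psi|^pf_t\Big)^{1/p}.$$

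Suppose $0<|u-v|\le1$ and put $h=|u-v|d_n$, so that $\ell(h)\ge c\log n$. The function $G_{vd_n,ud_n}$ is the larger of two translates of $g_h$, so (5) gives

$$N_p(\eta_u-\eta_v)^p\le N_p(G_{vd_n,ud_n})^p\le C|u-v|(\log n)^{2-p}\qquad(p=2,3).$$

By the triangle inequality, $N_2(\eta_u)\le C(1+|u|)$ for all $u$, and $N_3(\eta_u)\to0$ for each fixed $u$. To move the centre of the sampling density we use

$$|f-f_{wd_n}|\le|\eta_w|\,(f+f_{wd_n}), \tag{8}$$

which is the elementary inequality $|a-b|\le(a+b)|\log(a/b)|$.

Take $w=(u+v)/2$. The function $\eta_u-\eta_v$ is odd about $wd_n$, so it integrates to zero against $f_{wd_n}$. By (8) and Cauchy–Schwarz,

$$n|\mathbb E(\eta_u-\eta_v)|\le2N_2(\eta_u-\eta_v)N_2(\eta_w).$$

Consequently

$$\delta(vd_n,ud_n)\le C(1+u^2)|u-v|\qquad(|u-v|\le1). \tag{9}$$

Inserting (9) in (1) and (7) in (2), we obtain for all $n\ge2$ and $|u-v|\le1$

$$\mathbb E|\Lambda_n(u)-\Lambda_n(v)|^4\le C(1+u^4)|u-v|^2,\qquad \mathbb Ee^{\Lambda_n(u)/2}\le Ce^{-c|u|}. \tag{10}$$

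For the finite-dimensional limits, let $u$ and $v$ be arbitrary and fixed. Translation, symmetry and (6) give $n\int(\eta_u-\eta_v)^2f_{vd_n}\to\pi|u-v|$. By (8) and Hölder's inequality, replacing $f_{vd_n}$ by $f$ changes the left side by at most $2N_3(\eta_u-\eta_v)^2N_3(\eta_v)$, which tends to zero. Thus

$$n\mathbb E(\eta_u-\eta_v)^2\to\pi|u-v|.$$

The reflection $x\mapsto ud_n-x$ exchanges $f$ with $f_{ud_n}$ and changes the sign of $\eta_u$. Since $f_{ud_n}-f=(f_{ud_n}+f)\tanh(\eta_u/2)$, it follows that

$$n\mathbb E\eta_u=\frac n2\int\eta_u\,(f-f_{ud_n})=-n\mathbb E[\eta_u\tanh(\eta_u/2)]\ \longrightarrow\ -\frac\pi2|u|.$$

The limit uses $|y\tanh(y/2)-y^2/2|\le|y|^3$ and $n\mathbb E|\eta_u|^3\to0$.

The full log likelihood ratio $S_n(u)=\sum_i\eta_u(X_i)$ therefore has, in the limit, the means and (by polarization) the covariances of $\Lambda$. Lyapunov's central limit theorem, with the third moments just used, shows that its finite-dimensional laws converge to those of $\Lambda$. The same holds for $\Lambda_n$, because almost surely

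$$|S_n(u)-\Lambda_n(u)|=\Big|\max_i\phi(X_i-ud_n)-\max_i\phi(X_i)\Big|\le\max_i|\eta_u(X_i)|, \tag{11}$$

and the right side has $L^3$ norm at most $N_3(\eta_u)\to0$.

## 2.5 Tightness and the maximizer

We use Kolmogorov's inequality in the following form [10, Theorem I.2.1 and its proof]. If a continuous process $\xi$ on an interval of length one satisfies $\mathbb E|\xi(u)-\xi(v)|^4\le A|u-v|^{3/2}$ for all $u,v$, then

$$\mathbb E\sup_{u\ne v}\frac{|\xi(u)-\xi(v)|^4}{|u-v|^{1/4}}\le CA.$$

Since $\Lambda_n(0)=0$, this and (10) make $\Lambda_n$ tight in $C(J)$. Together with Section 2.4, this proves the process convergence.

Apply the same inequality to $\xi=1\wedge e^{\Lambda_n/8}$ on $[m,m+1]$, $m\in\mathbb Z$. The second bound in (10) gives $\mathbb E\xi(u)^4\le Ce^{-c|m|}$ there. As $\xi$ is a Lipschitz function of $\Lambda_n$, the first bound applies to its increments. Using $a\wedge b\le a^{3/4}b^{1/4}$ and decreasing $c$, we get

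$$\mathbb E|\xi(u)-\xi(v)|^4\le C\min\big\{(1+m^4)|u-v|^2,\ e^{-c|m|}\big\}\le Ce^{-c|m|}|u-v|^{3/2}.$$

Kolmogorov's inequality and the bound on $\xi(m)$ now yield

$$\mathbb E\Big[1\wedge\sup_{m\le u\le m+1}e^{\Lambda_n(u)/2}\Big]\le Ce^{-c|m|}. \tag{12}$$

Every maximizer satisfies $\Lambda_n(\widehat u_n)\ge\Lambda_n(0)=0$. Hence $\Pr(\widehat u_n\in[m,m+1])\le Ce^{-c|m|}$, and summing over $m$ proves the tail bound of the theorem.

The argmax theorem [11, Theorem 3.2.2] says that tight maximizers converge in law when the processes converge in $C(J)$ for every compact $J$ and the limit has an almost surely unique maximizer. Uniqueness is checked below, so $\widehat u_n\Rightarrow U$. The tail bound makes every power of $|\widehat u_n|$ uniformly integrable, which gives convergence of the moments.

## 2.6 The two risk constants

By scaling it is enough to treat $I=1$. A Brownian motion on $[0,\infty)$ with drift $-1/2$ attains its maximum at a single time, and the maximum is standard exponential. Williams' decomposition [12] states that, given the value $x$ of the maximum, the path up to that time is a Brownian motion with drift $+1/2$ run until it first reaches $x$. This passage time is inverse Gaussian with mean $2x$ and variance $8x$.

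The two halves of $\Lambda$ are independent, so their maxima differ almost surely and $U$ is unique. The larger maximum $M$ has $\mathbb EM=3/2$ and $\mathbb EM^2=7/2$. Conditioning on both maxima gives

$$\mathbb E|U|=2\,\mathbb EM=3,\qquad \mathbb EU^2=8\,\mathbb EM+4\,\mathbb EM^2=26.$$

The proof of Theorem 2.1 is complete.

# 3 Likelihood averages and the minimax risk

The bounds of Section 2 hold on the whole line and for every sample size, so they also control likelihood integrals. The poles of the full likelihood need no separate estimate, because its increments are small in mean.

## 3.1 Model and results

Keep the model of Section 2.1. Define

$$Z_n(u)=\prod_i\frac{f(X_i-\theta_0-ud_n)}{f(X_i-\theta_0)},\qquad Z_n^o=e^{\Lambda_n},\qquad Z=e^\Lambda.$$

Each of these functions is almost surely integrable. Let $\Pi_n$, $\Pi_n^o$ and $\Pi$ be the probability measures with densities proportional to them, and let $\bar u_n$, $\bar u_n^o$ and $\bar u$ be their means. Then $\theta_0+d_n\bar u_n$ is the flat-prior posterior mean of Pitman [13], and $\theta_0+d_n\bar u_n^o$ is its leave-one-out analogue. Both are functions of the data alone.

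**Theorem 3.1.** *For each $1\le p<\infty$, the pair $(\Pi_n,\Pi_n^o)$ converges in law to $(\Pi,\Pi)$ for the Wasserstein metric $W_p$. Both $\bar u_n$ and $\bar u_n^o$ converge to $\bar u$ in law and with all absolute moments, and $\mathbb E|\bar u_n-\bar u_n^o|^a\to0$ for all $a>0$. The posterior mean is minimax for squared loss at each $n\ge2$, and*

$$d_n^{-2}\inf_{\widehat t}\sup_{\theta\in\mathbb R}\mathbb E_\theta(\widehat t-\theta)^2\ \longrightarrow\ \frac{16\zeta(3)}{I^2}.$$

*The leave-one-out average has the same limiting normalized risk, which is $8\zeta(3)/13$ times that of $\widehat\theta_n$.*

This is Theorem 5.1 of Schubr [4]. The treatment of the tails below is adapted from that of Bayes estimators in [5, Chapter I]. We take two classical facts from the literature. Girshick and Savage [14] proved that a Pitman location estimator with finite risk is minimax for squared loss. Rubin and Song [15] computed $\mathbb E\bar u^2=16\zeta(3)/I^2$.

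Again let $\theta_0=0$ and $\sigma=1$, so that $Z_n=e^{S_n}$. A star will stand for either the full or the leave-one-out version.

## 3.2 Tails of the likelihood measures

We first show that

$$\mathbb E\Big[1\wedge\int_m^{m+1}Z_n^*\Big]\le Ce^{-c|m|}\qquad(m\in\mathbb Z). \tag{13}$$

For $Z_n^o$ this follows from (12). For $Z_n$, note that (9) gives $\mathbb ES_n(u)^2\le\delta(0,ud_n)\le C|u|$ when $|u|\le1$. The quantity $\mathbb E|Z_n(u)-Z_n(v)|$ is the $L^1$ distance between two product densities and depends only on $u-v$. So for $|u-v|\le1$,

$$\mathbb E|Z_n(u)-Z_n(v)|=2\,\mathbb E(1-Z_n(u-v))_+\le2\,\mathbb E|S_n(u-v)|\le C|u-v|^{1/2}.$$

Replace the integral in (13) by a Riemann sum with $N$ equally spaced points. The mean absolute error is at most $CN^{-1/2}$. The function $1\wedge z$ is subadditive and at most $\sqrt z$, and $\mathbb E\sqrt{Z_n(u)}=\rho(ud_n)^n$. By (7), the left side of (13) is therefore at most $CN^{-1/2}+CNe^{-c|m|}$. The choice $N=\lceil e^{c|m|/2}\rceil$ proves (13).

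For the normalizing integrals, let $0<\epsilon\le1$. Jensen's inequality gives

$$\int_{\mathbb R}Z_n^*\ge\epsilon\exp\Big\{\frac1\epsilon\int_0^\epsilon\log Z_n^*\Big\}.$$

The exponent has second moment at most $C\epsilon$, by (10) or by the bound on $S_n$ above. Chebyshev's inequality gives $\Pr(\int Z_n^*<\epsilon/e)\le C\epsilon$. With (13) it follows that

$$\mathbb E\,\Pi_n^*[m,m+1]\le C\epsilon+C\epsilon^{-1}e^{-c|m|}.$$

Take $\epsilon=e^{-c|m|/2}$ and sum over $m$. With a smaller $c$, we obtain

$$\sup_{n\ge2}\mathbb E\int e^{c|u|}\,\Pi_n^*(du)<\infty. \tag{14}$$

## 3.3 The joint limit and the constant

Fix $R,K>0$ and let $E_n$ be the event that $Z_n^o\le K$ on $[-R,R]$. For fixed $u$, the variables $Z_n(u)$ are nonnegative, have mean one, and converge in law to a variable of mean one. They are therefore uniformly integrable. By (11), $Z_n(u)-Z_n^o(u)\to0$ in probability. Hence

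$$\mathbb E\big[\,|Z_n(u)-Z_n^o(u)|\,;\,E_n\big]\to0.$$

This expectation is at most $1+K$, so its integral over $[-R,R]$ also tends to zero. By tightness of $\Lambda_n$, the probability of $E_n$ is close to one for large $K$, uniformly in $n$. Thus $\int_{-R}^R|Z_n-Z_n^o|\to0$ in probability.

Theorem 2.1 and the tail bound (13) now give $(Z_n,Z_n^o)\Rightarrow(Z,Z)$ in $L^1(\mathbb R)^2$. After normalization, $(\Pi_n,\Pi_n^o)\Rightarrow(\Pi,\Pi)$ in total variation. The sets $\{\mu:\int e^{c|u|}d\mu\le K\}$ are compact for $W_p$, so by (14) the convergence also holds for $W_p$.

The mean is continuous for $W_1$, so $(\bar u_n,\bar u_n^o)\Rightarrow(\bar u,\bar u)$. By Jensen's inequality and (14), both coordinates have a uniformly bounded exponential moment. This gives all the moment statements, and it shows that the posterior mean has finite risk for every $n\ge2$.

Both estimators are translation equivariant, so their risks do not depend on $\theta$. By the Girshick–Savage theorem, the normalized minimax risk equals $\mathbb E\bar u_n^2$. This and $\mathbb E(\bar u_n^o)^2$ both tend to $\mathbb E\bar u^2=16\zeta(3)/I^2$. Dividing by the constant $26/I^2$ of Theorem 2.1 finishes the proof of Theorem 3.1.
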